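# Information capacity of a perceptron above saturation: a short proof of the geometrical bound, and why it is not attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** We re-examine the formula $i=\alpha S(1/\alpha)$ of Brunel, Nadal and Toulouse for the information per synapse of a perceptron that classifies $\alpha N$ patterns, $\alpha>2$, with the fewest errors. The targets are random and unbiased, the required stability is zero, and $i$ is computed from the total fraction of errors. As an equality the formula is false, so it cannot be proved at full strength. A single nearest-point construction shows that it is an upper bound, that it is exact for the logarithm of the number of dichotomies of patterns in general position, and that $i$ falls strictly below it for every $\alpha>2$. A second short argument shows that, for large $N$, $i$ is below 20 bits at every storage level.

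## 1. Introduction

A network loaded beyond its critical capacity makes errors, and its performance is then better measured in bits than in patterns. Brunel, Nadal and Toulouse [1] gave a closed formula for this quantity for the simple perceptron. Our purpose is to prove, as simply as we can, what is true in their formula, and to show that the rest is false.

The perceptron has couplings $\boldsymbol J\in\mathbb R^N$ and is shown $p\ge N$ non-zero patterns $\boldsymbol\xi^\mu\in\mathbb R^N$. If none of the fields $\boldsymbol J\cdot\boldsymbol\xi^\mu$ vanishes, its outputs

$$g^\mu=\operatorname{sgn}(\boldsymbol J\cdot\boldsymbol\xi^\mu),\qquad \mu=1,\dots,p, \tag{1}$$

form a sign vector $g$, which we call a *dichotomy*. They are compared with independent unbiased targets $\sigma^\mu=\pm1$. Let $\epsilon$ be the smallest fraction of errors made by any dichotomy, and let $\alpha=p/N$. The information content per synapse is

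$$i=\alpha[1-S(\epsilon)],\qquad S(x)=-x\log_2x-(1-x)\log_2(1-x). \tag{2}$$

The geometrical approach starts from Cover's count of the dichotomies [2], which Venkatesh and Psaltis [3] applied in the presence of errors. The main result of [1] (equations (31) and (32) there) concerns patterns in general position. It asserts that, for $\alpha>2$ and $N\to\infty$, the quantities $\epsilon$ and $i$ tend to the values $\epsilon_0<\frac12$ and $i_0$ given by

$$S(1/\alpha)+S(\epsilon_0)=1,\qquad i_0=\alpha S(1/\alpha). \tag{3}$$

In particular $i$ would grow like $\log_2\alpha$. The argument locates the point where the *mean number* of dichotomies with a given error fraction stops being exponentially small. This proves only an inequality. A different notion of capacity, the logarithm of the number of dichotomies, was studied by Nadal and Parga [4].

The statistical physics approach to the error regime is due to Gardner and Derrida [5]. For Gaussian patterns, Stojnic [6] showed that their replica-symmetric capacity is a rigorous upper bound. A variational formula for the free energy with a bounded continuous potential appears in the recent preprint [7]. We do not use these results, nor do we claim to improve on them for Gaussian patterns. Our upper bounds hold for every set of patterns.

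Section 2 fixes the definitions. In section 3 we code each dichotomy by a small set of patterns. This gives Cover's count without induction, the valid half of (3), and the failure of (3) for every $\alpha>2$. In section 4 we show that the information content (2) is bounded. The last section collects what has and has not been established.

## 2. Errors and information content

### 2.1. Definitions

Let $D$ be the set of dichotomies and $A=|D|$. Since $D=-D$, we have $\epsilon\le\frac12$. The patterns are fixed unless we say otherwise; random patterns independent of the targets are covered by conditioning. Averages are written $\langle\cdot\rangle$. The *large $N$ limit* means $N\to\infty$ with $p/N\to\alpha$. A threshold amounts to one more input and changes none of the limits below.

The patterns are in *general position* if any $N$ of them are linearly independent. Any set of patterns can be put in general position by an arbitrarily small displacement. A small enough displacement destroys no dichotomy, since there are finitely many and each is realized by strict inequalities. It therefore suffices to prove our upper bounds on the information in general position.

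Reference [1] also defines the information of a dichotomy without assuming any symmetry between the two classes. If $\sigma$ has $q$ plus signs, $g$ has $n$, and $k$ of these are common to both, it is

$$\mathcal I(\sigma,g)=\log_2\frac{\binom pn}{\binom qk\binom{p-q}{n-k}}. \tag{4}$$

For unbiased targets and equal error rates in the two classes, $\mathcal I/N$ reduces to the form (2) at large $N$. It is (2) that is used in [1] to obtain (3).

### 2.2. Standard facts

We use the following textbook results.

* *Nearest point (Kuhn–Tucker condition).* A non-empty polyhedron $\{\boldsymbol J:\boldsymbol J\cdot\boldsymbol c_k\ge d_k\text{ for all }k\}$ has a unique point nearest to a given $\boldsymbol v$. It is the only point $\boldsymbol J$ of the polyhedron for which $\boldsymbol J-\boldsymbol v$ is a non-negative combination of those $\boldsymbol c_k$ with $\boldsymbol J\cdot\boldsymbol c_k=d_k$. An equality constraint may have a coefficient of either sign.
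* *Carathéodory's theorem.* A non-negative combination of vectors in $\mathbb R^N$ is a non-negative combination of at most $N$ of them.
* *Binomial sums.* For $k\le p/2$, the sum $\sum_{j\le k}\binom pj$ lies between $2^{pS(k/p)}/(p+1)$ and $2^{pS(k/p)}$. For $1\le k\le p$ it is at most $(\mathrm ep/k)^k$.
* *Bounded differences* [8]. Suppose a function of $p$ independent variables changes by at most $1/p$ when one variable is changed. Then it differs from its mean by $t$ or more with probability at most $2\exp(-2pt^2)$.

## 3. Information capacity: nearest-point argument

We state the results first. The first theorem contains the valid part of (3).

**Theorem 1.** *Let $\alpha>2$.*

*(a) For patterns in general position,*

$$A=2\sum_{b=0}^{N-1}\binom{p-1}{b},\qquad \lim_{N\to\infty}\frac1N\log_2A=\alpha S(1/\alpha). \tag{5}$$

*For such patterns, unbiased targets and $0\le x\le\frac12$, the mean number $W$ of dichotomies with at most $xp$ errors satisfies*

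$$\lim_{N\to\infty}\frac1N\log_2W=\alpha\,[S(1/\alpha)+S(x)-1]. \tag{6}$$

*(b) For arbitrary patterns with $p\ge2N$, independent targets with any common bias, and $t>0$, we have with probability at least $1-2^{-t}$*

$$\max_{g\in D}\mathcal I(\sigma,g)\le pS(N/p)+\log_2(p+1)+t. \tag{7}$$

The second theorem replaces the sum of two binary entropies in (3) by the ternary entropy

$$T(r,x)=-r\log_2r-x\log_2x-(1-r-x)\log_2(1-r-x).$$

**Theorem 2.** *For every $\alpha>2$ the equation*

$$T(1/\alpha,\epsilon_1)=1 \tag{8}$$

*has a unique solution with $0<\epsilon_1<\frac12-\frac1\alpha$, and $\epsilon_1>\epsilon_0$. For unbiased targets and any fixed $x<\epsilon_1$, the probability that $\epsilon\le x$ vanishes exponentially in the large $N$ limit, uniformly in the patterns.*

Hence, with probability tending to one,

$$i\le i_1+o(1),\qquad i_1=\alpha[1-S(\epsilon_1)]<\alpha S(1/\alpha). \tag{9}$$

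Both limits asserted in (3) are therefore wrong for every $\alpha>2$, whatever the patterns. At $\alpha=4$, for example, $i_0\approx3.245$ and $i_1\approx3.192$.

### 3.1. Coding a dichotomy by a set of patterns

Coding the cells of a hyperplane arrangement by small sets of hyperplanes is familiar from sample compression [9, 10]. Projecting a generic point onto each cell is also a known device [11, 12]. We give a complete proof of the form we need.

Call a set $B\subseteq\{1,\dots,p-1\}$ *admissible* if $|B|\le N-1$.

**Lemma.** *For patterns in general position there is a bijection $B\mapsto g_B$ from the admissible sets onto the dichotomies with $g^p=+1$, such that every sign vector agreeing with $g_B$ outside $B$ is a dichotomy.*

*Proof.* For admissible $B$, general position shows that the affine space

$$F_B=\{\boldsymbol J:\ \boldsymbol J\cdot\boldsymbol\xi^p=1,\ \ \boldsymbol J\cdot\boldsymbol\xi^\mu=0\text{ for }\mu\in B\}$$

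is non-empty. The orthogonal projection of a point $\boldsymbol v$ onto it has a unique expression

$$\boldsymbol J_B=\boldsymbol v+a_p\boldsymbol\xi^p+\sum_{\mu\in B}a_\mu\boldsymbol\xi^\mu. \tag{10}$$

Set

$$g_B^\mu=\operatorname{sgn}a_\mu\quad(\mu\in B),\qquad g_B^\mu=\operatorname{sgn}(\boldsymbol J_B\cdot\boldsymbol\xi^\mu)\quad(\mu\notin B). \tag{11}$$

The quantities whose signs appear here are affine functions of $\boldsymbol v$, and none is identically zero. For $\mu\in B$, adding $\boldsymbol\xi^\mu$ to $\boldsymbol v$ lowers $a_\mu$ by one. For $\mu\notin B$, the point $\boldsymbol J_B$ ranges over $F_B$, which spans the orthogonal complement of the patterns in $B$, and $\boldsymbol\xi^\mu$ is not a combination of those patterns. We may thus fix one $\boldsymbol v$ for which all these quantities, for all $B$, are non-zero.

The patterns in $B$ are independent, so a small change of $\boldsymbol J_B$ can give their fields any prescribed signs while preserving the other signs. This proves the last assertion, and in particular $g_B\in D$.

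Now take $g\in D$ with $g^p=+1$. Let $\boldsymbol J$ be the point nearest to $\boldsymbol v$ in the non-empty polyhedron

$$K_g=\{\boldsymbol J:\ \boldsymbol J\cdot\boldsymbol\xi^p=1,\ \ g^\mu\boldsymbol J\cdot\boldsymbol\xi^\mu\ge0\text{ for }\mu<p\}.$$

Since $\boldsymbol J\ne0$, the set $B$ of patterns with zero field is admissible. The Kuhn–Tucker condition gives $\boldsymbol J$ the form (10), with $g^\mu a_\mu\ge0$ on $B$. Hence $\boldsymbol J=\boldsymbol J_B$ and $g=g_B$, so the map is onto.

Conversely, for any admissible $B$ the point $\boldsymbol J_B$ satisfies the Kuhn–Tucker condition for $K_{g_B}$. It is therefore the nearest point, and $B$ is recovered from $g_B$ as its set of zero fields. So the map is one-to-one. $\square$

### 3.2. The geometrical bound

*Proof of theorem 1.* By the lemma and $D=-D$, the number $A$ is twice the number of admissible sets. This gives (5). Equation (6) follows from $W=A\,2^{-p}\sum_{k\le xp}\binom pk$.

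By Pascal's rule and section 2.1, arbitrary patterns satisfy

$$A\le\sum_{b\le N}\binom pb. \tag{12}$$

Fix $g$ and condition on $q$. Then $\sigma$ is uniform among the vectors with $q$ plus signs, so the overlap $k$ is hypergeometric. By (4), each possible value of $k$ has probability exactly $2^{-\mathcal I}$. There are at most $p+1$ values, so $\langle2^{\mathcal I}\rangle\le p+1$. Summing over $g$ gives

$$\Big\langle\max_{g\in D}2^{\mathcal I(\sigma,g)}\Big\rangle\le(p+1)\,2^{pS(N/p)},$$

and Markov's inequality gives (7). $\square$

### 3.3. The bound is never attained

In the count (6), the coding set $B$ and the set of errors are chosen independently. At an optimum they must be disjoint. Restricting a first-moment count to locally optimal solutions is an idea used for random satisfiability [13, 14].

*Proof of theorem 2.* We may assume general position. Given $\sigma$, choose a dichotomy $\pm g_B$ with the fewest errors, and let $E$ be its set of errors. By the lemma, an error inside $B$ could be corrected without changing any other output. Therefore $B\cap E=\emptyset$. The sign, $B$ and $E$ determine $\sigma$, so

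$$\operatorname{Prob}(\epsilon\le x)\le2^{1-p}\sum_{b<N}\ \sum_{k\le xp}\frac{p!}{b!\,k!\,(p-b-k)!}. \tag{13}$$

Each term is at most $2^{pT(b/p,k/p)}$, because its ratio to this number is a trinomial probability. On the triangle $r,x\ge0$, $r+x\le\frac12$, the function $T$ is strictly increasing in each variable. Thus, for $x\ge0$ and $N/p+x\le\frac12$,

$$\operatorname{Prob}(\epsilon\le x)\le2N(p+1)\,2^{-p[1-T(N/p,x)]}. \tag{14}$$

Put $r=1/\alpha$. We have $T(r,0)=S(r)<1$ and $T(r,\frac12-r)=1+\frac12S(2r)>1$. So (8) has a unique solution in the stated interval, and (14) is exponentially small for $x<\epsilon_1$.

Finally, $S$ is strictly concave with $S(0)=0$, which gives

$$1=T(r,\epsilon_1)=S(r)+(1-r)\,S\!\left(\frac{\epsilon_1}{1-r}\right)<S(r)+S(\epsilon_1).$$

Comparison with (3) yields $\epsilon_1>\epsilon_0$. $\square$

## 4. Large storage levels

Theorem 2 leaves open the possibility that $i$ grows logarithmically with $\alpha$. It does not.

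**Theorem 3.** *For arbitrary patterns, $p\ge N$ and unbiased targets,*

$$\langle1-2\epsilon\rangle\le4.45\sqrt{N/p}. \tag{15}$$

*Consequently, for every fixed $\alpha\ge1$, the information content (2) is less than $20$ with probability tending to one in the large $N$ limit.*

Apart from the constant, (15) is a known consequence of chaining and of packing bounds for Vapnik–Chervonenkis classes [15, 16]; see [17] for a recent proof of such a packing bound. We keep the chaining, applied to approximations of the maximizer as in [18, 19]. We replace the packing bound by the classical leave-one-out estimate for support vectors [20].

### 4.1. Recovering a dichotomy from a sample

Fix $g\in D$. For a set $U$ of patterns, let $\boldsymbol w_U$ be the shortest vector with $g^\mu\boldsymbol w_U\cdot\boldsymbol\xi^\mu\ge1$ for all $\mu\in U$. Let $h_U$ be its vector of outputs on all $p$ patterns, with the convention $\operatorname{sgn}0=+1$. Then $h_U$ agrees with $g$ on $U$, and it depends on $g$ only through the restriction of $g$ to $U$.

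Consider a set $V$ of $m+1$ patterns. By the Kuhn–Tucker condition and Carathéodory's theorem, $\boldsymbol w_V$ is a non-negative combination of at most $N$ vectors $g^\mu\boldsymbol\xi^\mu$ whose constraints are tight. Removing any other pattern from $V$ preserves the Kuhn–Tucker condition and so leaves $\boldsymbol w_V$ unchanged. Hence $h_{V\setminus\{\mu\}}^\mu\ne g^\mu$ for at most $N$ elements $\mu$ of $V$.

For a uniformly random $U$ of size $m<p$ and a uniformly random $\mu\notin U$, the probability that $h_U^\mu\ne g^\mu$ is therefore at most $N/(m+1)$. Writing $d$ for the Hamming distance, we get

$$\langle d(h_U,g)\rangle_U\le pN/m. \tag{16}$$

### 4.2. Summing over sample sizes

*Proof of theorem 3.* For each $\sigma$ fix a dichotomy $g$ with the fewest errors, so that $\sigma\cdot g=p(1-2\epsilon)$. Order the patterns uniformly at random, independently of $\sigma$. For $j\ge1$ let $U_j$ consist of the first $\min(p,100^jN)$ patterns, and put

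$$h_0=0,\qquad h_j=h_{U_j},\qquad u_j=h_j-h_{j-1}.$$

Then $g=\sum_{j\ge1}u_j$, with finitely many non-zero terms. The squared Euclidean distance between sign vectors is $4d$, and $h_j=g$ once $U_j$ contains every pattern. So (16) and the triangle inequality for $d$ give

$$|u_1|^2=p,\qquad\langle|u_j|^2\rangle\le404\,p\,100^{-j}\quad(j\ge2). \tag{17}$$

For a fixed ordering, $u_j$ is determined by the restriction of $g$ to $U_j$. By (12), applied to the patterns in $U_j$, it takes at most $M_j=(100^j\mathrm e)^N$ values.

For any fixed vector $u$ and $\lambda>0$, the inequality $\cosh z\le\exp(z^2/2)$ gives $\langle\exp(\lambda\,\sigma\cdot u-\lambda^2|u|^2/2)\rangle\le1$. Summing over the possible values of $u_j$, and then averaging over the ordering, we find

$$\big\langle\exp(\lambda\,\sigma\cdot u_j-\lambda^2|u_j|^2/2)\big\rangle\le M_j.$$

Jensen's inequality and optimization over $\lambda$ now yield

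$$\langle\sigma\cdot u_j\rangle\le\sqrt{2\,\langle|u_j|^2\rangle\ln M_j}. \tag{18}$$

For $j=1$ the right-hand side is $\sqrt{2(1+\ln100)Np}<3.35\sqrt{Np}$. For $j\ge2$ it is at most

$$10^{-j}\sqrt{808\,(1+j\ln100)\,Np}\le46\,j\,10^{-j}\sqrt{Np}.$$

Since $\sum_{j\ge2}j\,10^{-j}=19/810$, the total is less than $4.45\sqrt{Np}$. This proves (15).

Changing one target changes $\epsilon$ by at most $1/p$, so $\epsilon-\langle\epsilon\rangle\to0$ in probability. Moreover

$$1-S(\epsilon)=\sum_{k\ge1}\frac{(1-2\epsilon)^{2k}}{2k(2k-1)\ln2}\le(1-2\epsilon)^2,$$

because the coefficients are positive and sum to one. Thus $i\le4.45^2+o(1)<20$ with probability tending to one. $\square$

### 4.3. Comparison with the Hebb rule

For independent unbiased binary patterns, theorem 3 gives the right order of magnitude. This follows from the Hebbian calculation in [1], which we recall. With $\boldsymbol J=\sum_\nu\sigma^\nu\boldsymbol\xi^\nu$, the quantity $\sigma^\mu\boldsymbol J\cdot\boldsymbol\xi^\mu$ equals $N$ plus a sum of $N(p-1)$ independent unbiased signs. It is non-positive with limiting probability $H(1/\sqrt\alpha)$, where $H$ is the standard Gaussian tail. A small perturbation of $\boldsymbol J$ removes any zero fields and preserves the other signs.

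Hence $\langle\epsilon\rangle\le H(1/\sqrt\alpha)+o(1)$, where the average now includes the patterns. Applying bounded differences to the pairs $(\boldsymbol\xi^\mu,\sigma^\mu)$ gives, with probability tending to one,

$$\alpha\big[1-S\big(H(1/\sqrt\alpha)\big)\big]-o(1)\le i<20. \tag{19}$$

The leading term on the left tends to $1/(\pi\ln2)$ as $\alpha\to\infty$.

## 5. Conclusion

For patterns in general position and $\alpha>2$, the expression $\alpha S(1/\alpha)$ is exactly the number of bits per synapse needed to specify a dichotomy. For arbitrary patterns it bounds the stored information from above. Both facts follow from projecting one point onto each cell of the space of couplings.

The same projection shows why the equality (3) fails: an optimal dichotomy makes no error on the patterns that code it. At large $\alpha$ the discrepancy is unbounded, since $i$ stays below a constant. Theorem 3 also shows that the growth $i\sim\frac14\log_2\alpha$, obtained in [1] as a one-step replica-symmetry-breaking approximation, cannot be the exact behaviour.

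We have not determined the true value of $i$, and we do not claim that $i_1$ or the constant 20 is sharp. Theorems 2 and 3 concern unbiased targets and the information (2). For the maximum of the more general quantity (4), where the two classes may have different error rates, we have proved only the upper bound (7). The replica calculations of [1] at finite stability are not addressed here.

## References

[1] Brunel N, Nadal J-P and Toulouse G 1992 *J. Phys. A: Math. Gen.* **25** 5017

[2] Cover T M 1965 *IEEE Trans. Electron. Comput.* **14** 326

[3] Venkatesh S S and Psaltis D 1992 *IEEE Trans. Pattern Anal. Mach. Intell.* **14** 87

[4] Nadal J-P and Parga N 1994 *Neural Comput.* **6** 491

[5] Gardner E and Derrida B 1988 *J. Phys. A: Math. Gen.* **21** 271

[6] Stojnic M 2013 Spherical perceptron as a storage memory with limited errors, arXiv:1306.3809

[7] OpenAI 2026 The free energy of the spherical random perceptron, preprint, github.com/openai/math

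[8] McDiarmid C 1989 *Surveys in Combinatorics* (Cambridge: Cambridge University Press) p 148

[9] Kuzmin D and Warmuth M K 2007 *J. Mach. Learn. Res.* **8** 2047

[10] Rubinstein B I P and Rubinstein J H 2009 A geometric approach to sample compression, arXiv:0911.3633

[11] Lofano D and Paolini G 2021 Euclidean matchings and minimality of hyperplane arrangements *Discrete Math.* **344**

[12] Kabluchko Z 2023 An identity for the coefficients of characteristic polynomials of hyperplane arrangements *Discrete Comput. Geom.* **70**

[13] Dubois O and Boufkhad Y 1997 *J. Algorithms* **24** 395

[14] Kirousis L M, Kranakis E, Krizanc D and Stamatiou Y C 1998 *Random Struct. Algorithms* **12** 253

[15] Dudley R M 1978 *Ann. Probab.* **6** 899

[16] Haussler D 1995 *J. Combin. Theory* A **69** 217

[17] Hanneke S and Shaeiri A 2026 Shattering, stars, and thresholds, arXiv:2612.37345

[18] Asadi A R, Abbe E and Verdú S 2018 Chaining mutual information and tightening generalization bounds *Advances in Neural Information Processing Systems* **31**

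[19] Zou L-Y 2026 The optimal sample complexity of agnostic PAC learning for partial concept classes, arXiv:2611.27946

[20] Vapnik V N 1998 *Statistical Learning Theory* (New York: Wiley)
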